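# Mini-Batch SAM Can Maximize Sharpness: Limiting Dynamics for Every Batch Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Near a manifold of interpolating minimizers, Sharpness-Aware Minimization (SAM) is known to decrease the trace of the Hessian at batch size one, and the top eigenvalue at full batch. Wen, Ma and Li left the intermediate batch sizes open. We derive limiting dynamics, in the form of a differential inclusion, for every batch size and with no relation imposed between the learning rate and the radius. We then prove that no intermediate batch size minimizes a notion of sharpness in general. On one and the same loss, the two extreme batch sizes select the flattest global minimizer, while all others select the sharpest. Mini-batch SAM can also rotate around a circle of equivalent minimizers and, given enough data points, approximately follow any prescribed vector field. The main tool is the implicit gradient-norm regularizer of Compagnoni et al., which controls the stationary law of the ascent direction.

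## 1 Introduction

Training a model on $N$ data points means solving

$$\min_{x\in\mathbb R^d}\Big[f(x):=\frac1N\sum_{i=1}^N f_i(x)\Big].$$

When $d>N$, the minimizers typically form a manifold $\Gamma$, and the optimizer decides which one is returned. SAM (Foret et al., 2021) was designed to return a flat one. For a mini-batch $\gamma$ of size $B$, write $f_\gamma=\frac1B\sum_{i\in\gamma}f_i$. With learning rate $\eta$ and radius $\rho$, the update is

$$x_{k+1}=x_k-\eta\nabla f_{\gamma_k}(x_k+\rho u_k),\qquad u_k=\frac{\nabla f_{\gamma_k}(x_k)}{\|\nabla f_{\gamma_k}(x_k)\|}.\tag{1}$$

Wen, Ma and Li (2023) proved that over about $1/(\eta\rho^2)$ steps, SAM follows a gradient flow on $\Gamma$. The potential is $\frac12\operatorname{Tr}\nabla^2f$ for $B=1$ and, under additional conditions, $\frac12\lambda_{\max}(\nabla^2f)$ for $B=N$. They posed the extension to arbitrary $B$ as an open problem. The obstacle is that $u_k$ need not align with an eigenvector of the mini-batch Hessian, so one must understand its stationary distribution. This leaves a basic question: *which sharpness does SAM minimize when $1<B<N$?*

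Our starting point is the observation of Compagnoni et al. (2023) that SAM behaves like SGD on $f+\rho\,\mathbb E\|\nabla f_\gamma\|$, with an additional Hessian-dependent noise. At interpolation this regularizer vanishes on $\Gamma$, so it does not rank the minimizers. However, it dominates the loss in the normal directions, and its noise persists when the usual SGD noise has died out. It therefore governs the distribution that we need.

Our contributions are as follows.

1. **Every batch size.** As $\eta,\rho\to0$ at arbitrary relative speeds, SAM follows a differential inclusion on $\Gamma$ (Theorem 3.3).
2. **A different alignment.** For a family of problems with one dominant data point, we determine the ascent direction under *every* stationary law. It is generally not an eigenvector of the mini-batch Hessian (Theorem 3.5).
3. **Sharpness ascent.** For every $N\ge3$, there is a loss on which SAM decreases all nonzero Hessian eigenvalues if $B\in\{1,N\}$ and increases all of them otherwise (Theorem 4.1).
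4. **No regularizer on $\Gamma$.** For $1<B<N$, the motion can be a persistent rotation (Theorem 4.2). For $N$ large enough, it can be prescribed independently of the sharpness (Theorem 4.3).

## 2 Related Work

**Implicit Bias of SAM.** The closest work is Wen, Ma and Li (2023), whose interpolation setting we adopt. Bartlett, Long and Bousquet (2023) independently analyzed the full-batch oscillation and the drift it causes. Foret et al. (2021) associated mini-batch SAM with *m-sharpness*, the average worst-case sharpness of the mini-batch losses. Its small-radius form on $\Gamma$ is proportional to $\mathbb E\lambda_{\max}(\nabla^2f_\gamma)$. Zhou et al. (2024) and Deng and Pang (2026) use linear stability to constrain the minima at which stochastic SAM can remain. Such conditions do not determine the motion among the minima.

**SDE Approximations.** The SDEs of Compagnoni et al. (2023) were refined by Luo et al. (2025), who study the dependence on the batch size. These approximations hold for $O(1/\eta)$ steps. The motion studied here is slower by a factor $\rho^2$.

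**Non-Gradient Drifts.** For SGD with a suitably designed noise covariance, Damian, Ma and Lee (2021) observed cycling along the minimizers, and Li, Wang and Arora (2022) gave a rigorous example. Our rotation is in the same spirit. Here, however, the noise cannot be chosen: it is generated by (1), through a nonlinear and discontinuous Markov chain.

**Averaging.** Theorem 3.3 uses the occupation-measure method of Kurtz (1992). Limit inclusions defined by invariant measures appear in Artstein and Vigodner (1996). The way we encode a vector field in a moving frame is inspired by Narasimhan and Ramanan (1961).

## 3 Formal Statements & Insights: The Limiting Dynamics

This section and the next state the results. The proofs are in the Appendix.

**Assumption 3.1.** We have $f_i=\frac12r_i^2$ with $r_i\in C^\infty(\mathbb R^d)$. The manifold $\Gamma$ consists of the common zeros of the $r_i$ at which $\nabla r_1,\dots,\nabla r_N$ are linearly independent. The batches $\gamma_k$ are i.i.d. uniform $B$-element subsets of $\{1,\dots,N\}$. If $\nabla f_{\gamma_k}(x_k)=0$ near $\Gamma$, a fixed measurable rule chooses a unit vector $u_k\in\operatorname{span}\{\nabla r_i(x_k):i\in\gamma_k\}$.

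For $x\in\Gamma$, let $P_x$ be the orthogonal projection onto the tangent space, and let $\operatorname{grad}=P_x\nabla$. The mini-batch Hessian is

$$H_\gamma(x)=\nabla^2f_\gamma(x)=\frac1B\sum_{i\in\gamma}\nabla r_i(x)\nabla r_i(x)^\top .$$

### 3.1 Arbitrary Batch Size

At a point $x+\eta\rho y$, with $y$ normal to $\Gamma$, the loss is of order $\eta^2\rho^2$. The implicit regularizer is larger: to leading order it equals $\eta\rho^2R(y)$, where

$$R(y):=\mathbb E_\gamma\|H_\gamma y\|.\tag{2}$$

This suggests that $y$ performs stochastic subgradient descent on $R$ with step size one, and motivates the following definition.

**Definition 3.2 (Stationary triple).** Given positive semidefinite matrices $(H_\gamma)$, a random triple $(y,\gamma,u)$ is *stationary* if:

1. $y$ lies in the range of $\mathbb EH_\gamma$, $\mathbb E\|y\|<\infty$, and $\gamma$ is uniform and independent of $y$;
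2. $u$ is a unit vector in the range of $H_\gamma$, and $H_\gamma y=\|H_\gamma y\|u$;
3. $y^+:=y-H_\gamma u$ has the same law as $y$.

Multiplying all the matrices by a positive constant only rescales $y$. For $x\in\Gamma$, set

$$F(x,\gamma,u):=-\tfrac12P_x\nabla^3f_\gamma(x)[u,u]=-\frac1B\sum_{i\in\gamma}\langle\nabla r_i,u\rangle\,P_x\nabla^2r_i\,u.\tag{3}$$

The *drift set* $\mathcal D_B(x)$ consists of the vectors $\mathbb EF(x,\gamma,u)$, over all stationary triples for $(H_\gamma(x))$. A *solution* is a Lipschitz curve in $\Gamma$ satisfying

$$\dot X_t\in\mathcal D_B(X_t)\ \text{ for a.e. }t,\qquad X_0=\bar x.\tag{4}$$

**Theorem 3.3 (Limiting dynamics).** Let $1\le B\le N$, $\bar x\in\Gamma$ and $T>0$. Suppose that all solutions on intervals $[0,T']\subset[0,T]$ stay in a compact set $K\subset\Gamma$, which is automatic if $\Gamma$ is compact. Then the set $\mathcal S$ of solutions on $[0,T]$ is nonempty, and

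$$\inf_{X\in\mathcal S}\ \sup_{t\le T}\big\|x_{\lfloor t/(\eta\rho^2)\rfloor}-X_t\big\|\longrightarrow0$$

in probability as $(\eta,\rho,x_0)\to(0,0,\bar x)$.

When the drift is unique, (4) is an ODE. In general the fast chain can have several stationary laws, so all our conclusions are proved for every element of $\mathcal D_B$.

### 3.2 Batch Sizes $1$ and $N$

**Proposition 3.4.** If $B\in\{1,N\}$, then in every stationary triple, $u$ is almost surely an eigenvector of $H_\gamma$ with positive eigenvalue. Moreover, $\mathcal D_1(x)=\{-\frac12\operatorname{grad}\operatorname{Tr}\nabla^2f(x)\}$.

For $B=1$, this recovers the flow of Wen, Ma and Li. For $B=N$, it does not single out the top eigenvector, because every eigenpair $(\lambda,e)$ with $\lambda>0$ gives a stationary cycle $y=\pm\lambda e/2$.

### 3.3 Intermediate Batch Sizes

Let $w,g_2,\dots,g_N$ be a basis of $\mathbb R^N$ with $\|w\|=1$ and $\langle g_i,w\rangle=1$ for all $i$. For $\epsilon>0$, define

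$$M_\gamma=\mathbf 1_{\{1\in\gamma\}}ww^\top+\epsilon A_\gamma,\qquad A_\gamma=\sum_{i\in\gamma\setminus\{1\}}g_ig_i^\top.\tag{5}$$

Up to the factor $1/B$, these are the mini-batch Hessians when $\nabla r_1=w$ and $\nabla r_i=\sqrt\epsilon\,g_i$.

**Theorem 3.5 (Alignment).** Let $2\le B\le N-1$ and $u_\gamma^*=M_\gamma w/\|M_\gamma w\|$. There are $C,\epsilon_0>0$, depending only on $N$ and the basis, such that for $\epsilon\le\epsilon_0$ every stationary triple for $(M_\gamma)$ satisfies

$$\mathbb E\min_\pm\|u\pm u_\gamma^*\|^2\le C\epsilon .$$

Intuitively, the first data point makes $y$ oscillate along $w$. The regularizer $R$ positions this oscillation so that every mini-batch gradient is nearly parallel to $M_\gamma w$, even when the batch omits the first point.

For example, (5) holds on all of $\Gamma$ for a model with an output bias $\beta$ and residuals $r_1=\beta$, $r_i=\sqrt\epsilon(\beta+\phi_i(\vartheta))$. Write $\phi_\gamma=\frac1B\sum_{i\in\gamma}\phi_i$. Substituting $u^*_\gamma$ in (3) shows that every drift at $x$ equals

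$$-\frac\epsilon B\,\mathbb E\Big[\mathbf 1_{\{1\notin\gamma\}}\sum_{i\in\gamma}\frac{1+\langle\nabla\phi_i,\nabla\phi_\gamma\rangle}{1+\|\nabla\phi_\gamma\|^2}\,P_x\nabla^2\phi_i\nabla\phi_\gamma\Big]+O(\epsilon^{3/2}).$$

### 3.4 Comparison: Extreme vs Intermediate Batch Sizes

For a tangent vector $\tau$, we have $\langle F,\tau\rangle=-\frac12\langle u,(\partial_\tau H_\gamma)u\rangle$. Moving along $\Gamma$ changes the eigenvalues of $H_\gamma$ and also rotates its eigenvectors. A pure rotation, $\partial_\tau H_\gamma=H_\gamma\Omega-\Omega H_\gamma$ with $\Omega$ antisymmetric, contributes $-\langle H_\gamma u,\Omega u\rangle$.

This term vanishes when $u$ is an eigenvector, so the extreme batch sizes do not respond to rotation. The direction $u_\gamma^*$ is generally not an eigenvector. Intermediate batch sizes therefore experience a force that the Hessian spectra do not detect.

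## 4 Behavior Along the Minimizers - Theory

Let $\psi$ be a smooth function on the unit sphere $S^m\subset\mathbb R^{m+1}$, with $m\ge1$. We say that a loss on $\mathbb R^{m+N}$ satisfying Assumption 3.1 has *sharpness profile* $\psi$ if:

- its set of global minimizers is $\Gamma=S^m\times\{0\}$;
- for every nonempty $\gamma$, the eigenvalues of $\nabla^2f_\gamma$ along $\Gamma$ are $e^{\psi}$ times constants.

On such a loss, the trace, each nonzero eigenvalue and the m-sharpness are all proportional to $e^\psi$. They rank the minimizers in the same way.

### 4.1 Ascent of the Sharpness

**Theorem 4.1.** For every $N\ge3$ and every $\psi$, there are a loss with sharpness profile $\psi$ and constants $0<c<C$ with the following property. Every element of $\mathcal D_B(x)$ has the form $\kappa\operatorname{grad}\psi(x)$, where

$$\kappa\in[-C,-c]\ \text{ if }B\in\{1,N\},\qquad \kappa\in[c,C]\ \text{ if }2\le B\le N-1.$$

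Take $\psi(\xi)=L\xi_1$ with $L>0$. The poles $\xi_1=-1$ and $\xi_1=1$ are the flattest and the sharpest minimizers, and their sharpness ratio $e^{2L}$ is as large as we wish. Solutions obey $\dot\xi_1=\kappa_tL(1-\xi_1^2)$.

Fix $\delta>0$, any $\bar x$ other than a pole, and a sufficiently large $T$. By Theorem 3.3, with probability tending to one, the iterate at step $\lfloor T/(\eta\rho^2)\rfloor$ is within $\delta$ of the **flattest** minimizer if $B\in\{1,N\}$. For every other $B$, it is within $\delta$ of the **sharpest**.

### 4.2 Rotation

One might still hope for a regularizer that is not a function of the spectra. The next result excludes this.

**Theorem 4.2.** For every $N\ge3$, there are polynomial residuals of degree at most two, with $m=1$ and sharpness profile $\psi=0$, such that:

1. $\mathcal D_1=\mathcal D_N=\{0\}$ on the circle $\Gamma$;
2. for $2\le B\le N-1$, every solution rotates in a fixed direction, at a speed bounded below by a positive constant.

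The second property persists, on the perturbed circle, under all smooth perturbations of the residuals that are sufficiently $C^2$-small near $\Gamma$.

A long enough solution goes around the circle twice. Hence any function on $\Gamma$ that is nonincreasing along the motion is constant, and the motion is not a gradient flow in any Riemannian metric.

### 4.3 Arbitrary Dynamics

**Theorem 4.3.** Let $N\ge3m+4$, $2\le B\le N-1$ and $\delta>0$. For every smooth function $\psi$ and every smooth tangent vector field $V$ on $S^m$, there is a loss with sharpness profile $\psi$ such that

$$\|D-V(x)\|\le\delta\qquad\text{for all }x\in\Gamma,\ D\in\mathcal D_B(x).$$

By Theorem 3.3 and Grönwall's inequality, SAM can therefore track the flow of $V$ to any accuracy over any fixed time interval, whatever the sharpness profile.

## 5 Discussion

### 5.1 Future Work

It would be useful to find conditions under which the stationary drift is unique. It would also be interesting to measure the rotation term of Section 3.4 in trained networks.

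### 5.2 Limitations

Our results concern small $\eta$ and $\rho$, interpolation, and batches without repeated indices. Theorem 3.3 gives no rate and does not say which solution is selected when there are several. The examples use one dominant data point. They rule out a general sharpness-minimization theorem, but they do not show that SAM increases sharpness on typical tasks.

### 5.3 Conclusion

The slow motion of SAM is an average over stationary laws of stochastic subgradient descent on its implicit regularizer. For $B\in\{1,N\}$, these laws put the ascent direction on eigenvectors, and SAM reduces curvature. For every other batch size this mechanism can fail, to the point that SAM selects the sharpest minimizer.

## A Theoretical Framework - Averaging

Let $U=\{x:\operatorname{dist}(x,K)<\delta_0\}$. For small $\delta_0$, the nearest-point projection $\pi$ onto $\Gamma$ is smooth on a neighborhood of $\overline U$. We write

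$$z=\pi(x),\qquad e=x-z,\qquad s=\|e\|,\qquad y=e/(\eta\rho).$$

A prime denotes the value after one step of (1). Constants depend only on the residuals, $U$ and $T$.

**Lemma A.1 (One step).** For sufficiently small $\delta_0,\eta,\rho$ and all $x\in U$, writing $H=H_\gamma(z)$,

$$\big\|He-\|He\|u\big\|\le Cs^2,\qquad \operatorname{dist}(u,\operatorname{range}H)\le Cs,\tag{6}$$

$$z'-z=\eta\rho^2F(z,\gamma,u)+O\big(\eta s(s+\rho)+\eta\rho^2(\eta+\rho)\big),\tag{7}$$

$$y'=y-Hu+O(\eta\|y\|+\rho),\tag{8}$$

$$\mathbb E_\gamma[s'^2]-s^2\le-c\eta s(s+\rho)+C\eta^2\rho^2.\tag{9}$$

*Proof of Lemma A.1.* We have $\|\nabla f_\gamma(x)\|u=\nabla f_\gamma(x)=He+O(s^2)$. Also, $u$ lies in the span of the independent vectors $\nabla r_i(x)=\nabla r_i(z)+O(s)$, $i\in\gamma$. These two facts give (6).

Taylor expansion at $z$ gives

$$x'-x=-\eta H(e+\rho u)-\tfrac\eta2\nabla^3f_\gamma(z)[e+\rho u,e+\rho u]+O(\eta(s+\rho)^3).$$

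Since $D\pi(x)=P_z+O(s)$, we have

$$z'-z=P_z(x'-x)+O\big(\eta s(s+\rho)+\eta^2(s+\rho)^2\big).$$

Together with $P_zH=0$, this proves (7). Subtracting (7) from the expansion of $x'-x$ gives $e'-e=-\eta\rho Hu+O(\eta s+\eta\rho^2)$, which is (8).

The function $s^2$ is smooth with gradient $2e$, and (6) gives $\langle e,Hu\rangle=\|He\|+O(s^2)$. Therefore,

$$s'^2-s^2=-2\eta\big(\langle e,He\rangle+\rho\|He\|\big)+O\big(\eta s(s+\rho)^2+\eta^2(s+\rho)^2\big).$$

The matrix $\mathbb EH_\gamma$ is uniformly positive definite on the normal space. Thus $\mathbb E\langle e,He\rangle\ge cs^2$ and $\mathbb E\|He\|\ge cs$. Absorbing the error terms proves (9). ∎

*Proof of Theorem 3.3.* Fix a sequence $(\eta,\rho,x_0)\to(0,0,\bar x)$. It suffices to prove the claim along a subsequence. Put $h=\eta\rho^2$ and $n=\lceil T/h\rceil$. Let $\sigma$ be the first exit time from $U$, and let $\theta=\min(h\sigma,T)$.

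**Step 1: the slow variable.** By (9),

$$s_{k\wedge\sigma}^2+c\eta\sum_{j<k\wedge\sigma}s_j(s_j+\rho)+C\eta^2\rho^2(n-k),\qquad 0\le k\le n,$$

is a nonnegative supermartingale with initial value $s_0^2+O(\eta)\to0$. Hence both $\max_{k\le n\wedge\sigma}s_k$ and $\eta\sum_{k<n\wedge\sigma}s_k(s_k+\rho)$ tend to zero in probability.

Let $F_k=F(z_k,\gamma_k,u_k)$, and define the uniformly Lipschitz paths

$$Z_t=\bar x+\int_0^{t\wedge\theta}F_{\lfloor t'/h\rfloor}\,dt'.$$

Summing (7) gives

$$\sup_{t\le T}\|x_{\lfloor t/h\rfloor\wedge\sigma}-Z_t\|\to0\quad\text{in probability}.\tag{10}$$

**Step 2: tightness of the fast variable.** Let $\nu$ be the first $k$ with $s_k\le(2C/c)\eta\rho$, where $c,C$ are the constants in (9). Before $\nu\wedge\sigma$, the inequality $s'-s\le(s'^2-s^2)/(2s)$ gives $\mathbb E_\gamma s'-s\le-c\eta\rho/4$. Optional stopping yields $h\,\mathbb E[\nu\wedge\sigma]\le4\rho s_0/c\to0$.

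Define the occupation measure

$$\Lambda=h\sum_{\nu\le k<n\wedge\sigma}\delta_{(kh,\,y_k,\,\gamma_k,\,u_k)}.$$

Summing (9) from $\nu$ onward gives $\mathbb E\sum_{\nu\le k<n\wedge\sigma}\eta\rho s_k=O(\eta)$. Since $\eta\rho s_k=\eta h\|y_k\|$, this says that

$$\mathbb E\int\|y\|\,d\Lambda\le C.\tag{11}$$

Thus $(Z,\theta,\Lambda)$ is tight. Along a subsequence it converges in law to some $(X,\theta_*,\Lambda_*)$, with $X$ taking values in $\Gamma$.

The time marginal of $\Lambda_*$ is Lebesgue measure on $[0,\theta_*]$, so we may write $\Lambda_*=dt\,\mu_t$. By (11) and lower semicontinuity, almost surely $\mu_t$ has a finite first moment for almost every $t$.

**Step 3: identification of the limit.** Extend $F$, $H_\gamma$, $P$ and the projections onto $\operatorname{range}H_\gamma$ continuously and boundedly from $\pi(\overline U)$. Take $\chi\in C^1[0,T]$, $\varphi\in C_c^1(\mathbb R^d)$ and a batch $\gamma'$. With all coefficients evaluated at $Z_t$, the following quantities tend to zero in probability:

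$$\begin{aligned}
&\text{(a)}\quad\int\chi(t)\big[\varphi(y-H_\gamma u)-\varphi(y)\big]\,d\Lambda,\\
&\text{(b)}\quad\int\chi(t)\varphi(y)\Big[\mathbf 1_{\{\gamma=\gamma'\}}-\tbinom NB^{-1}\Big]\,d\Lambda,\\
&\text{(c)}\quad\int\min\Big\{1,\ \|Py\|+\big\|H_\gamma y-\|H_\gamma y\|u\big\|+\operatorname{dist}(u,\operatorname{range}H_\gamma)\Big\}\,d\Lambda,\\
&\text{(d)}\quad\int\chi(t)\,dZ_t-\int\chi(t)F\,d\Lambda .
\end{aligned}$$

For (a), equations (8), (10) and (11) let us replace $y_k-H_{\gamma_k}u_k$ by $y_{k+1}$ at a vanishing cost. Summation by parts then bounds the sum by $O(h)$. Quantity (b) is a sum of martingale differences with total variance $O(h)$. For (c), use (6) and (10) on $\{\|y\|\le L\}$, use (11) on its complement, and let $L\to\infty$. Claim (d) follows from the definition of $Z$, from (10), and from $h(\nu\wedge\sigma)\to0$.

All four expressions are continuous in $(Z,\Lambda)$ for the uniform and weak topologies. For (d), this is seen by integrating by parts. They therefore vanish almost surely at $(X,\Lambda_*)$.

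Now let $\chi$ and $\varphi$ range over countable dense families. For almost every $t\le\theta_*$, relations (a)–(c) show that $\mu_t$ is the law of a stationary triple at $X_t$. Relation (d) gives $\dot X_t=\int F\,d\mu_t$. Thus $X$ solves (4) on $[0,\theta_*]$.

**Step 4: removing the stopping time.** By hypothesis, $X$ stays in $K$. Since $\operatorname{dist}(x_\sigma,K)\ge\delta_0$, equation (10) forces $\mathbb P(h\sigma\le T)\to0$. Hence $\theta_*=T$ and $X\in\mathcal S$ almost surely. The distance to $\mathcal S$ is a continuous functional, so (10) proves the claim. ∎

## B Formal Derivation - Stationary Laws

Throughout this section, $v=H_\gamma u$ denotes the step, so that $y^+=y-v$. The function $R$ in (2) is a seminorm.

**Lemma B.1 (Balance).** Every stationary triple satisfies $2\,\mathbb ER(y)=\mathbb E\|v\|^2$.

*Proof of Lemma B.1.* The difference $\|y^+\|^2-\|y\|^2=-2\|H_\gamma y\|+\|v\|^2$ is integrable. By stationarity, $\min(\|y^+\|^2,L)-\min(\|y\|^2,L)$ has mean zero. Let $L\to\infty$ by dominated convergence, and use the independence of $y$ and $\gamma$. ∎

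### B.1 Batch Sizes $1$ and $N$

*Proof of Proposition 3.4.* If $\gamma=\{i\}$, then $u=\pm\nabla r_i/\|\nabla r_i\|$. Formula (3) gives $F=-\frac12\operatorname{grad}\|\nabla r_i\|^2$, and averaging over $i$ gives $\mathcal D_1$.

If $B=N$, there is a single matrix $H$. The triangle inequality and Lemma B.1 give

$$\mathbb E\|H^2u\|=\mathbb ER(v)\le\mathbb E[R(y)+R(y^+)]=\mathbb E\|v\|^2=\mathbb E\langle u,H^2u\rangle .$$

Equality therefore holds almost surely in the Cauchy–Schwarz inequality. Thus $u$ is an eigenvector of $H^2$, and hence of $H$. Its eigenvalue is positive because $u\in\operatorname{range}H$. ∎

### B.2 Intermediate Batch Sizes

We now take $H_\gamma=M_\gamma$, $2\le B\le N-1$, and $\epsilon$ small. All constants are independent of $\epsilon$ and of the stationary triple.

Call a batch *heavy* if it contains $1$, and *light* otherwise. Write $\mathsf H$ and $\mathsf L$ for the corresponding indicators, and $p=\mathbb E\mathsf H=B/N\in(0,1)$. Let $\lambda_\gamma=\|M_\gamma w\|$, and let $\lambda$ be its maximum over heavy batches. Since $\langle g_i,w\rangle=1$:

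- on heavy batches, $1\le\lambda_\gamma=1+\epsilon(B-1)+O(\epsilon^2)$;
- on light batches, $\epsilon\le\lambda_\gamma\le C\epsilon$.

Consequently,

$$p\le R(w)=p\lambda+\mathbb E[\lambda_\gamma\mathsf L]+O(\epsilon^2).\tag{12}$$

Put $\alpha=\langle u,u_\gamma^*\rangle$ and $b=\langle w,v\rangle=\lambda_\gamma\alpha$. The vector $v-bw$ is orthogonal to $w$ and has norm $O(\epsilon)$. Every $M_{\gamma'}$ therefore maps it to a vector of norm $O(\epsilon^2)$, and

$$R(v)=|b|R(w)+O(\epsilon^2),\qquad\|v\|^2=b^2+O(\epsilon^2).\tag{13}$$

Finally, let $\bar v=\mathbb E[v\mid y]$, $\bar b=\mathbb E[b\mathsf H\mid y]$ and $a=\mathbb E[\,|b|\mathsf H\mid y]$. Then $|\bar b|\le a\le p\lambda$ and $\bar v=\bar bw+O(\epsilon)$. On light batches $v=O(\epsilon)$, so

$$\langle\bar v,v\rangle\mathsf L=\bar b\,b\,\mathsf L+O(\epsilon^2).\tag{14}$$

**Lemma B.2 (Four small defects).** The following random variables are nonnegative, and each has expectation $O(\epsilon^2)$:

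$$\begin{aligned}
\Delta_1&=\big(R(y)+R(y^+)-R(v)\big)\mathsf H,&\qquad\Delta_3&=|b|(\lambda-|b|)\mathsf H,\\
\Delta_2&=\big(R(y^+)-R(y)+\langle\bar v,v\rangle\big)\mathsf L,&\Delta_4&=(a\lambda_\gamma-\bar b\,b)\mathsf L.
\end{aligned}$$

*Proof of Lemma B.2.* The triangle inequality gives $\Delta_1\ge0$. The bounds $|b|\le\lambda_\gamma$ and $|\bar b|\le a$ give $\Delta_3,\Delta_4\ge0$.

For every vector $z$, we have $\langle\bar v,z\rangle=\mathbb E[\langle u,M_\gamma z\rangle\mid y]\le R(z)$, with equality at $z=y$. Thus $\bar v$ is a subgradient of $R$ at $y$, and $\Delta_2\ge0$.

Using stationarity, Lemma B.1, and then (12)–(14), we obtain

$$\begin{aligned}
\mathbb E[\Delta_1+\Delta_2]&=2p\,\mathbb ER(y)-\mathbb E[R(v)\mathsf H]+\mathbb E[\langle\bar v,v\rangle\mathsf L]\\
&=p\,\mathbb E[b^2\mathsf H]-\big(p\lambda+\mathbb E[\lambda_\gamma\mathsf L]\big)\mathbb Ea+\mathbb E[\bar b\,b\,\mathsf L]+O(\epsilon^2)\\
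&=-p\,\mathbb E\Delta_3-\mathbb E\Delta_4+O(\epsilon^2).
\end{aligned}$$

The last line uses $\mathbb Ea=\mathbb E[|b|\mathsf H]$ and the independence of $a$ and $\gamma$. Since all four variables are nonnegative, the claim follows. ∎

The bound on $\Delta_3$ leaves two possibilities for a heavy step: $|b|\approx\lambda$ or $b\approx0$. The next lemma serves to exclude the second.

**Lemma B.3.** There is $\theta_0>0$ such that, for all small $\epsilon$, we have $|\alpha|\ge\frac12$ almost surely on the event $\{y\ne0,\ a\le\theta_0,\ \mathsf L=1\}$.

*Proof of Lemma B.3.* We have $\langle M_\gamma w,M_\gamma y\rangle=b\|M_\gamma y\|$. Hence $a\le\theta_0$ implies

$$|\langle M_\gamma w,M_\gamma y\rangle|\le\tbinom NB\theta_0\|M_\gamma y\|\quad\text{for every heavy }\gamma.\tag{15}$$

It suffices to prove a deterministic statement: if $y\neq0$ satisfies (15), then for every light $\gamma$ we have $A_\gamma y\ne0$ and $|\cos\angle(A_\gamma y,A_\gamma w)|\ge\frac12$.

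Suppose this fails along a sequence $\theta_0,\epsilon\to0$. By homogeneity and compactness, we may assume that $\|y\|=1$ and $y\to y_*$. For heavy $\gamma$, we have $M_\gamma w\to w$, and the component of $M_\gamma y$ orthogonal to $w$ is $O(\epsilon)$. Thus (15) gives

$$\langle w,M_\gamma y\rangle=\langle w,y\rangle+\epsilon\sum_{i\in\gamma\setminus\{1\}}\langle g_i,y\rangle=o(\epsilon).$$

In particular, $\langle w,y_*\rangle=0$.

Since $2\le B\le N-1$, for any distinct $i,j\ge2$ there are two heavy batches that differ only by exchanging $i$ and $j$. Subtracting their equations shows that all $\langle g_i,y_*\rangle$ equal one number $t$. We have $t\neq0$, because $w,g_2,\dots,g_N$ is a basis. Therefore $A_\gamma y_*=tA_\gamma w\ne0$ for every light $\gamma$. The absolute cosines then tend to $1$, a contradiction. ∎

*Proof of Theorem 3.5.* Since $\min_\pm\|u\pm u^*_\gamma\|^2=2(1-|\alpha|)$, we must show that $\mathbb E[1-|\alpha|]=O(\epsilon)$. Set $c_0=\frac14\min(p/2,\theta_0)$.

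**Step 1: $y$ is rarely close to the origin.** On light batches, (14) gives

$$\Delta_2+\Delta_4=R(y^+)-R(y)+a\lambda_\gamma+O(\epsilon^2).\tag{16}$$

Using $R(y^+)\ge R(v)-R(y)$ together with (12) and (13), we deduce that on light batches

$$\Delta_2+\Delta_4\ge\epsilon\,(p|\alpha|+a)-2R(y)-C\epsilon^2.$$

If $0<R(y)\le c_0\epsilon$, Lemma B.3 gives $p|\alpha|+a\ge4c_0$, so the right side is at least $c_0\epsilon$. By Lemma B.2, Markov's inequality and independence,

$$\mathbb P(0<R(y)\le c_0\epsilon)=O(\epsilon).$$

If $y=0$, then $y^+=-v\ne0$, because $u\in\operatorname{range}M_\gamma$. Thus $R(y^+)>0$. Moreover, (16) gives $\mathbb E[R(y^+)\mathsf L\mathbf 1_{\{y=0\}}]=O(\epsilon^2)$. By Markov's inequality and stationarity,

$$(1-p)\,\mathbb P(y=0)\le\mathbb P(0<R(y^+)\le c_0\epsilon)+O(\epsilon)=O(\epsilon).$$

Altogether, $\mathbb P(R(y)\le c_0\epsilon)=O(\epsilon)$.

**Step 2: heavy batches.** Let $E=\{\mathsf H=1,\ |b|\le\lambda/2\}$. On $E$ we have $|b|\le2\Delta_3$, so

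$$2R(y)\le\Delta_1+2R(v)\le\Delta_1+C\Delta_3+C\epsilon^2.$$

Thus $\mathbb E[R(y)\mathbf 1_E]=O(\epsilon^2)$. Together with Step 1, this gives $\mathbb P(E)=O(\epsilon)$.

On heavy batches outside $E$, we have $\lambda-|b|\le2\Delta_3$. Consequently,

$$\mathbb E[(1-|\alpha|)\mathsf H]\le\mathbb E[(\lambda-|b|)\mathsf H]=\mathbb E[p\lambda-a]=O(\epsilon).$$

**Step 3: light batches.** Since $\Delta_4\ge\epsilon a(1-|\alpha|)\mathsf L$, we have

$$p\lambda(1-|\alpha|)\mathsf L\le(p\lambda-a)+\Delta_4/\epsilon .$$

The right side has expectation $O(\epsilon)$, by Step 2 and Lemma B.2. ∎

## C Formal Derivation - Behavior Along the Minimizers

All three examples belong to one family. Let $e_1,\dots,e_N$ be the standard basis of $\mathbb R^N$. In (5), take $w=e_1$ and $g_j=e_1+j\,e_j$.

Write $x=(\xi,\zeta)\in\mathbb R^{m+1}\times\mathbb R^{N-1}$, with the coordinates of $\zeta$ indexed by $2,\dots,N$. Let $Q(\xi)$ be a smooth matrix-valued function on $\mathbb R^{m+1}$ that is orthogonal for $\xi\in S^m$. Extend $\psi$ smoothly, and define

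$$q(x)=e^{\psi(\xi)/2}\Big(\tfrac12(\|\xi\|^2-1),\ Q(\xi)\zeta\Big),\qquad r_1=\langle w,q\rangle,\qquad r_j=\sqrt\epsilon\,\langle g_j,q\rangle\quad(j\ge2).\tag{17}$$

For $\tau$ tangent to $S^m$, the matrix $\Omega_\tau=0\oplus(\partial_\tau Q)Q^\top$ is antisymmetric and annihilates $w$. We also define the linear functional

$$\ell(\Omega)=\sum_{2\le i<j\le N}c_{ij}\Omega_{ij},\qquad c_{ij}=\frac{ij(j^2-i^2)}B\,\mathbb E\Bigg[\frac{\mathbf 1_{\{1\notin\gamma,\ i,j\in\gamma\}}}{B^2+\sum_{l\in\gamma}l^2}\Bigg].$$

Every $c_{ij}$ is positive when $2\le B\le N-1$.

**Lemma C.1.** The loss (17) has sharpness profile $\psi$. For each $D\in\mathcal D_B(x)$, there is a stationary triple for $(M_\gamma)$ such that, for all tangent $\tau$,

$$\langle D,\tau\rangle=-\frac{e^\psi}B\,\mathbb E\Big[\tfrac12(\partial_\tau\psi)\langle M_\gamma u,u\rangle+\langle M_\gamma u,\Omega_\tau u\rangle\Big].\tag{18}$$

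If $2\le B\le N-1$ and $\epsilon$ is small, then, with a constant depending only on $N$,

$$e^{-\psi}\langle D,\tau\rangle=-\frac{\partial_\tau\psi}{2N}+\epsilon\,\ell(\Omega_\tau)+O\Big(\sqrt\epsilon\,\big(|\partial_\tau\psi|+\epsilon\|\Omega_\tau\|\big)\Big).\tag{19}$$

*Proof of Lemma C.1.* The residuals all vanish exactly when $q=0$, that is, on $S^m\times\{0\}$. At such a point, a normal vector has the form $\hat u=(t\xi,\zeta')$. The map $I\hat u=(t,Q\zeta')$ is an isometry from the normal space onto $\mathbb R^N$. Differentiating (17) gives

$$Dq[\tau]=0,\qquad Dq[\hat u]=e^{\psi/2}I\hat u,\qquad D^2q[\tau,\hat u]=e^{\psi/2}\big(\tfrac12\partial_\tau\psi+\Omega_\tau\big)I\hat u .$$

The first two identities show that the $\nabla r_i$ are independent and that $H_\gamma(x)=e^\psi I^\top M_\gamma I/|\gamma|$ on the normal space. This proves the claim about the profile. It also shows that $I$ carries stationary triples at $x$ to stationary triples for $(M_\gamma)$, after rescaling $y$. Substituting the last two identities in (3), with $u=I\hat u$, gives (18).

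Since $\Omega_\tau w=0$, we have $\langle M_\gamma u,\Omega_\tau u\rangle=\epsilon\langle A_\gamma u,\Omega_\tau u\rangle$. Both terms in (18) are quadratic forms in $u$. Theorem 3.5 therefore lets us replace $u$ by $u^*_\gamma$, with the error stated in (19).

On heavy batches, $u_\gamma^*=w+O(\epsilon)$. It follows that $\mathbb E\langle M_\gamma u^*_\gamma,u^*_\gamma\rangle=B/N+O(\epsilon)$, and that heavy batches contribute $O(\epsilon^2\|\Omega_\tau\|)$ to the second term.

On light batches, $u^*_\gamma=A_\gamma w/\|A_\gamma w\|$, and

$$A_\gamma w=Be_1+\sum_{j\in\gamma}je_j,\qquad A_\gamma^2w=\sum_{i\in\gamma}(B+i^2)(e_1+ie_i).$$

By antisymmetry,

$$\langle A_\gamma^2w,\Omega_\tau A_\gamma w\rangle=-\sum_{\substack{i<j\\ i,j\in\gamma}}ij(j^2-i^2)(\Omega_\tau)_{ij}.$$

Dividing by $\|A_\gamma w\|^2=B^2+\sum_{l\in\gamma}l^2$ and averaging proves (19). ∎

Let $J$ be the antisymmetric matrix whose only nonzero entries are $J_{23}=1$ and $J_{32}=-1$. Then $\ell(J)=c_{23}$.

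*Proof of Theorem 4.1.* Choose $k$ such that $kc_{23}\ge2$ for all $2\le B\le N-1$, and take $Q=\exp(k\psi J/\epsilon)$. Then $\Omega_\tau=(k/\epsilon)(\partial_\tau\psi)J$. By (18), every drift equals $\kappa\operatorname{grad}\psi$, with

$$\kappa=-\frac{e^\psi}B\,\mathbb E\Big[\tfrac12\langle M_\gamma u,u\rangle+\frac k\epsilon\langle M_\gamma u,Ju\rangle\Big].$$

For $2\le B\le N-1$, the estimates that prove (19) give

$$e^{-\psi}\kappa=-\frac1{2N}+kc_{23}+O\big((1+k)\sqrt\epsilon\big).$$

Fix $\epsilon$ so small that this is at least $1$ for all these batch sizes.

For $B\in\{1,N\}$, Proposition 3.4 gives $\langle M_\gamma u,Ju\rangle=0$. It also bounds $\langle M_\gamma u,u\rangle$ below by the smallest positive eigenvalue among the $M_\gamma$. Hence $\kappa\le-c<0$. In all cases $|\kappa|$ is bounded, because $\|u\|=1$ and $\psi$ is bounded on the sphere. ∎

*Proof of Theorem 4.2.* Take $m=1$, $\psi=0$ and

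$$Q(\xi)=\begin{pmatrix}\xi_1&\xi_2\\-\xi_2&\xi_1\end{pmatrix}\oplus I_{N-3}.$$

The residuals have degree at most two. At $\xi=(\cos t,\sin t)$ we have $Q=e^{tJ}$, so $\Omega_\tau=J$ for the positively oriented unit tangent $\tau$.

For $B\in\{1,N\}$, equation (18) and Proposition 3.4 give zero drift. For the other batch sizes and a fixed small $\epsilon$, equation (19) gives

$$\langle D,\tau\rangle=\epsilon c_{23}+O(\epsilon^{3/2})\ge\epsilon c_{23}/2 .$$

For persistence, consider residuals converging to these in $C^2$ near $\Gamma$. Their zero sets near $\Gamma$ are eventually circles converging to $\Gamma$ in $C^1$. Suppose that each carries a point and a stationary triple whose tangential drift is at most $\epsilon c_{23}/4$.

By Lemma B.1, the first moments of $y$ are uniformly bounded. Along a subsequence, the points converge and the laws converge weakly. The gradients remain independent in the limit, so the ranges of the Hessians converge, and all conditions of Definition 3.2 pass to the limit. The drifts converge by (3). This contradicts the bound above. ∎

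*Proof of Theorem 4.3.* Since $N-1\ge3(m+1)$, we can choose $m+1$ disjoint triples of indices in $\{2,\dots,N\}$. On each triple, identify antisymmetric matrices with vectors through $[z]z'=z\times z'$.

The restriction of $\ell$ to the $l$-th triple is nonzero. It therefore has the form $\ell([z])=\sigma_l\langle n_l,z\rangle$, with $\sigma_l>0$ and $\|n_l\|=1$. Choose a unit vector $n_l'\perp n_l$.

Define on $S^m$

$$W=e^{-\psi}V+\frac1{2N}\operatorname{grad}\psi\in\mathbb R^{m+1},$$

fix $L>\max\|W\|$, and set

$$\vartheta_l=\arccos(W_l/L),\qquad\varphi_l=\frac{L\xi_l}{\epsilon\sigma_l},\qquad Q_l=e^{\vartheta_l[n_l']}e^{\varphi_l[n_l]}.$$

Let $Q$ act as $Q_l$ on the $l$-th triple and as the identity on the remaining coordinates. Extend it smoothly off the sphere. We have

$$(\partial_\tau Q_l)Q_l^\top=(\partial_\tau\vartheta_l)[n_l']+(\partial_\tau\varphi_l)\big[e^{\vartheta_l[n_l']}n_l\big].$$

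Since $\langle n_l,n_l'\rangle=0$ and $\langle n_l,e^{\vartheta_l[n_l']}n_l\rangle=\cos\vartheta_l$, it follows that

$$\epsilon\,\ell(\Omega_\tau)=\epsilon\sum_l\sigma_l\cos\vartheta_l\,\partial_\tau\varphi_l=\langle W,\tau\rangle .$$

Moreover, $\epsilon\|\Omega_\tau\|$ is bounded for unit $\tau$, uniformly in $\epsilon\le1$. Equation (19) therefore gives $D=V(x)+O(\sqrt\epsilon)$, uniformly over $x\in\Gamma$ and $D\in\mathcal D_B(x)$. Taking $\epsilon$ small completes the proof. ∎
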